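# Recovering Distributions at Polynomial Rates from Gaussian RKHS Embeddings of Uniformly Hyperbolic Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian kernel mean determines its distribution, but no power of the RKHS error bounds the Wasserstein error. We show that this obstruction disappears for a class of state-space models when the same kernel, with fixed bandwidth, is applied to logarithmically many consecutive observations. The class consists of bounded, exponentially expansive sequences. It includes uniformly hyperbolic and expanding maps observed through a delay embedding.

First, we prove that an RKHS error $\varepsilon$, on a window of suitable length of order $\log(1/\varepsilon)$, gives Wasserstein error $O(\varepsilon^\theta)$ on a fixed fraction of the window, for some $\theta>0$. The decoder does not use the dynamics. Second, for $C^2$ local diffeomorphisms of compact manifolds observed through a delay embedding, such recovery from future observations is possible if and only if the map is expanding. Third, we consider one exponentially expansive trajectory observed in Gaussian noise of known, arbitrary level $\sigma$. Its empirical distribution can be estimated at rate $n^{-c/\log(2+\sigma)}$. For large $\sigma$ the order of this exponent is optimal over the class, while general Lipschitz maps allow no polynomial rate.

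## 1 Introduction

Kernel methods for inference represent a probability distribution $P$ by its kernel mean

$$m_P=\int k(\cdot,x)\,dP(x),$$

an element of a reproducing kernel Hilbert space (Smola et al., 2007). Time series are a principal application. Kernel filters update the kernel mean of a hidden state (Song et al., 2009; Fukumizu et al., 2011). Predictive state representations maintain the kernel mean of a window of future observations (Boots et al., 2013). Such algorithms return an estimate $\hat m_P=\sum_i w_ik(\cdot,X_i)$ whose accuracy is measured in the RKHS norm.

Motivated by these models, Kanagawa and Fukumizu (2014) asked what an accurate estimate reveals about $P$ when $k$ is Gaussian. They stated polynomial rates for expectations of Besov functions, probabilities of rectangles, and densities. Their argument uses its Eq. (10), a bound for embeddings at the original bandwidth, to control embeddings at a smaller bandwidth. These are different functions, so we do not rely on those rates.

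In fact, on a fixed ball no power of the Gaussian RKHS distance bounds the Wasserstein distance (Vayer and Gribonval, 2023). The same holds for test functions of any finite smoothness (Pegoraro, 2026). Polynomial guarantees have instead been obtained for Sobolev kernels (Kanagawa et al., 2016). Changing the kernel does not help when the data contain Gaussian noise. Deconvolution and regression with errors in variables then have logarithmic minimax rates (Fan and Truong, 1993; Dedecker and Michel, 2013).

In this paper we keep the Gaussian kernel and ask whether the dynamics can supply the missing resolution. Earlier work gives qualitative results.

- Delay coordinates identify distributions and, under further conditions, dynamics (Botvinick-Greenhouse et al., 2024a,b).
- From noisy observations, consistent estimation is possible for parametric dynamical systems (McGoff et al., 2015) and nonparametric translation hidden Markov models (Gassiat et al., 2020).
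- A hyperbolic orbit can be denoised if the noise is bounded and small. Under Gaussian noise this is in general impossible, even when the map is known (Lalley, 1999; Lalley and Nobel, 2006).

We know of no earlier polynomial rate for a nonparametric class of chaotic maps under Gaussian observation noise of fixed variance.

**Contributions.** We make three contributions. First, we prove a recovery inequality for bounded, exponentially expansive observation sequences. On a window of length $L$, an RKHS error $\varepsilon$ implies a Wasserstein error of order

$$e^{AL}\varepsilon+e^{-aL}$$

on one sixth of the window. Taking $L$ proportional to $\log(1/\varepsilon)$ gives a power of $\varepsilon$. The estimate may be any probability distribution on the observation cube, and its support need not consist of trajectories. Under the usual density assumptions, we obtain polynomial rates for all three quantities considered by Kanagawa and Fukumizu.

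Second, we show that hyperbolicity is needed for this conclusion. For $C^2$ local diffeomorphisms of compact manifolds observed through a delay embedding, polynomial recovery from logarithmically many future observations characterizes expanding maps. For diffeomorphisms and two-sided windows, one zero Lyapunov exponent rules it out.

Third, we estimate the empirical distribution of an exponentially expansive trajectory at a polynomial rate, under Gaussian noise of any known variance. If the state is observed directly and a Lipschitz bound is known, we also estimate the map along the trajectory. No mixing assumption is needed. Lower bounds show that the exponent has the correct order for large noise, and that determinism alone is insufficient.

Section 2 introduces the setting. Section 3 states the recovery inequality, its corollaries and its converse. Section 4 treats noisy trajectories. All proofs are in Section 5.

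## 2 Preliminaries

### 2.1 RKHS Embeddings of Windows

**Kernel mean.** Let $|\cdot|$ be the Euclidean norm, let $k_\gamma(z,z')=\exp(-|z-z'|^2/\gamma^2)$ on $\mathbb R^D$, and let $\mathcal H_\gamma$ be its RKHS. For a finite signed measure $\mu$, put $m_\mu=\int k_\gamma(\cdot,z)\,d\mu(z)$. Then

$$\|m_\mu\|_{\mathcal H_\gamma}^2=\iint k_\gamma\,d\mu\,d\mu=\Big(\frac{\gamma}{2\sqrt\pi}\Big)^{D}\int\Big|\int e^{i\langle\xi,z\rangle}d\mu(z)\Big|^2e^{-\gamma^2|\xi|^2/4}\,d\xi. \tag{1}$$

We write $\|\mu\|_{TV}$ for the total mass of $|\mu|$.

**Windows.** We consider sequences $y=(y_t)$ with $y_t\in[-1,1]^p$, in two settings:

- *Forward:* $t\ge0$ and $I_L=\{0,\dots,L\}$.
- *Two-sided:* $t\in\mathbb Z$ and $I_L=\{-L,\dots,L\}$.

The window $(y_t)_{t\in I_L}$ lies in the cube $\mathcal C_L=[-1,1]^{D_L}$, where $D_L=p|I_L|$. Put $\|y\|_{[L]}=\max_{t\in I_L}\|y_t\|_\infty$. For a measure $P$ on sequences or longer windows, $P_L$ is its marginal on $\mathcal C_L$. Define

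$$\mathrm{MMD}_L(P,Q)=\|m_{P_L}-m_{Q_L}\|_{\mathcal H_\gamma},\qquad W_{[\ell]}(P,Q)=\sup_f\Big|\int f\,d(P_\ell-Q_\ell)\Big|.$$

The supremum is over functions $f:\mathcal C_\ell\to[-1,1]$ that are 1-Lipschitz for $\|\cdot\|_{[\ell]}$. For probability distributions, $W_{[\ell]}$ is the Wasserstein distance of order one for this norm.

### 2.2 Exponentially Expansive Sequences

Let $\mathcal Y$ be a nonempty closed set of sequences that is invariant under the shift, and under its inverse in the two-sided setting. We call $\mathcal Y$ *exponentially expansive* if there are $r\in(0,1]$, $C_0\ge1$ and $\lambda\in(0,1)$ such that, for all $y,y'\in\mathcal Y$ and $L\ge0$,

$$\|y-y'\|_{[L]}\le r\quad\Longrightarrow\quad\|y_0-y'_0\|_\infty\le C_0\lambda^L. \tag{2}$$

By shift invariance, the same hypothesis gives $\|y-y'\|_{[\ell]}\le C_0\lambda^{L-\ell}$ for $\ell\le L$.

**Deterministic models.** Let $y_t=\phi(T^tx)$, where $T$ acts on a compact state space $\mathcal M$. We say that $\phi$ gives a *delay embedding* if $x\mapsto(\phi(T^tx))_{t\in I_{\ell_0}}$ is bi-Lipschitz onto its image for some $\ell_0$. For smooth diffeomorphisms and observations this is a generic property, even when $p=1$ (Takens, 1981). It reduces (2) to the same property for orbits of $T$, which holds in two standard cases.

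- A $C^1$ map of a compact manifold is *expanding* if $|DT^tv|\ge c\beta^t|v|$ for all tangent vectors $v$ and all $t\ge0$, with $c>0$ and $\beta>1$. Such a map expands small distances in an adapted metric, so (2) holds for forward windows.
- If $\mathcal M$ is a compact uniformly hyperbolic set of a diffeomorphism, then (2) holds for two-sided windows (Katok and Hasselblatt, 1995, Section 6.4). Examples are Anosov maps, Axiom A attractors and horseshoes.

**Stochastic models.** Let $y_{t+1}=\psi_{s_t}(y_t)$, where $s_t$ is any finite-valued process and the $\psi_s$ are $\lambda$-contractions of the cube for the maximum norm. Suppose $\|\psi_s(u)-\psi_{s'}(u)\|_\infty>2r$ for all $u$ and $s\ne s'$. Two sequences that stay $r$-close must then use the same maps, so (2) holds for two-sided windows.

## 3 Main Theorem

For a probability distribution $P$ on $\mathcal C_L$, we measure its departure from the model by

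$$\delta_L(P)=\Big(\int\inf_{y\in\mathcal Y}\|z-y\|_{[L]}^2\,dP(z)\Big)^{1/2}.$$

This is zero when $P$ is a distribution of windows of $\mathcal Y$.

**Theorem 1.** *Let $\mathcal Y$ be exponentially expansive. There are $a,A,C>0$, depending only on $p,r,C_0,\lambda$, such that the following hold for all $\gamma>0$, $L\ge1$ and $\ell\le L/6$. Write $A_\gamma=A(1+|\log\gamma|)$.*

*(a) For all probability distributions $P,\hat P$ on $\mathcal C_L$,*

$$W_{[\ell]}(\hat P,P)\le C\Big(e^{A_\gamma L}\,\mathrm{MMD}_L(\hat P,P)+e^{-aL}+\sqrt L\,\delta_L(P)\Big). \tag{3}$$

*(b) For all finite signed measures $P,\hat P$ concentrated on windows of $\mathcal Y$,*

$$W_{[\ell]}(\hat P,P)\le C\Big(e^{A_\gamma L}\,\mathrm{MMD}_L(\hat P,P)+e^{-aL}\|\hat P-P\|_{TV}\Big). \tag{4}$$

Throughout this section, put

$$\theta=\frac{a}{a+A_\gamma}.$$

Suppose $\delta_L(P)=0$ and the RKHS error is at most $\varepsilon$ for $L=\lfloor\theta a^{-1}\log(1/\varepsilon)\rfloor$. Then the right side of (3) is $O(\varepsilon^\theta)$. A smaller multiple of $\log(1/\varepsilon)$ gives a proportionally smaller exponent.

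The distribution $P$ need not be stationary, so it may be a posterior or predictive distribution. Also, $\delta_L(P)$ is not multiplied by an exponential factor. A small departure from the model therefore has a small effect.

### 3.1 Arbitrary Estimates - Recovery of Rectangles and Densities

Given any $\hat m\in\mathcal H_\gamma$, let $\hat P$ be the probability distribution on $\mathcal C_L$ whose kernel mean is closest to $\hat m$. This decoder does not use $\mathcal Y$. If $\hat m$ is a weighted sample in the cube with probability weights, then $\hat P$ is that sample itself.

Let $U(y)\in\mathbb R^d$ consist of a fixed set of $d$ scalar coordinates of $y$. Let $J_h(u)=\pi^{-d/2}h^{-d}e^{-|u|^2/h^2}$.

**Corollary 1.** *Let $P$ be a probability distribution on an exponentially expansive $\mathcal Y$. Let $b>0$ and $L_n=\lfloor\theta a^{-1}b\log n\rfloor$. Assume $\mathbb E\|\hat m-m_{P_{L_n}}\|_{\mathcal H_\gamma}=O(n^{-b})$. Then the following hold.*

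*(i) For every fixed $\ell$, $\mathbb E\,W_{[\ell]}(\hat P,P)=O(n^{-\theta b})$.*

*(ii) If each coordinate of $U$ has a bounded density under $P$, then*

$$\mathbb E\sup_{\Omega}\big|\hat P(U\in\Omega)-P(U\in\Omega)\big|=O(n^{-\theta b/2}),$$

*where $\Omega$ ranges over axis-parallel rectangles.*

*(iii) If $U$ has a Lipschitz density $p_U$ on $\mathbb R^d$ under $P$, then with $h_n=n^{-\theta b/(d+2)}$,*

$$\mathbb E\sup_u\Big|\int J_{h_n}(U(z)-u)\,d\hat P(z)-p_U(u)\Big|=O\big(n^{-\theta b/(d+2)}\big).$$

The assumed rate concerns a window that grows with $n$. For the empirical kernel mean of $n$ independent trajectories it holds with $b=1/2$, since that bound does not depend on the dimension.

### 3.2 Signed Weights - Recovery of Expectations of Besov Functions

When the sample points are themselves trajectories, signed weights can be used without projection. For $0<\alpha<1$, the space $B^\alpha_{2,\infty}(\mathbb R^d)$ consists of those $f\in L_2$ with $\|f(\cdot+u)-f\|_{L_2}=O(|u|^\alpha)$.

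**Corollary 2.** *Let $P,Q$ be probability distributions on an exponentially expansive $\mathcal Y$, under which $U$ has bounded densities. Let $X_1,\dots,X_n$ be i.i.d. from $Q$, and let $\hat P=\sum_iw_i\delta_{X_i}$. For $0<b,c\le1/2$, put $L_n=\lfloor\theta a^{-1}(b+\frac12-c)\log n\rfloor$ and assume*

$$\mathbb E\,\mathrm{MMD}_{L_n}(\hat P,P)=O(n^{-b}),\qquad\mathbb E\sum_iw_i^2=O(n^{-2c}).$$

*Let $f\in B^\alpha_{2,\infty}(\mathbb R^d)\cap L_\infty(\mathbb R^d)$ with $0<\alpha<1$, and put $\theta'=\theta\alpha/(1+\alpha)$. Then*

$$\mathbb E\Big|\sum_iw_if(U(X_i))-\mathbb E_Pf(U)\Big|=O\big(n^{-\theta'b+(1-\theta')(1/2-c)}\big).$$

This has the form of the rate stated by Kanagawa and Fukumizu, with $\theta'$ in place of $\alpha/(\alpha+d)$. As in their statement, convergence requires $c$ to be close enough to $1/2$.

### 3.3 Necessity of Hyperbolicity

Fix $\gamma$. We say that $\mathcal Y$ *admits polynomial recovery* if, for every $\ell$, there are $C,\vartheta>0$ with the following property. For every sufficiently small $\varepsilon$, some $L\le C\log(1/\varepsilon)$ satisfies

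$$\mathrm{MMD}_L(P,Q)\le\varepsilon\quad\Longrightarrow\quad W_{[\ell]}(P,Q)\le C\varepsilon^{\vartheta}$$

for all probability distributions $P,Q$ on $\mathcal Y$.

**Theorem 2.** *Let $T$ be a $C^2$ map of a compact manifold $\mathcal M$ without boundary. Let $\phi:\mathcal M\to[-1,1]^p$ give a delay embedding, and let $\mathcal Y$ be the set of observation sequences. Fix any $\gamma>0$.*

*(a) Suppose $T$ is a local diffeomorphism and windows are forward. Then $\mathcal Y$ admits polynomial recovery if and only if $T$ is expanding.*

*(b) Suppose $T$ is a diffeomorphism and windows are two-sided. Then $\mathcal Y$ admits polynomial recovery if $T$ is Anosov. It does not if some ergodic invariant measure has a zero Lyapunov exponent.*

Thus the gain in Theorem 1 does not come merely from using more coordinates. For a rotation, logarithmic windows give no polynomial rate.

## 4 Recovery from a Noisy Trajectory

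Let $y\in\mathcal Y$ be one unknown sequence. We observe

$$Y_t=y_t+\sigma Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors and $\sigma\ge0$ is known. Put $\bar L=\lceil\log n\rceil$. The observed times are $i+t$ with $1\le i\le n$ and $t\in I_{\bar L}$. The target is the empirical distribution $P^n$ of the clean windows $(y_{i+t})_{t\in I_{\bar L}}$, $1\le i\le n$.

Take $\gamma=1$. Let $\hat m_L$ be the empirical kernel mean of the $n$ noisy windows $(Y_{i+t})_{t\in I_L}$. Write $N_\sigma$ for the law of the noise on a window. For a probability distribution $Q$ on $\mathcal C_{\bar L}$, define

$$\mathcal E(Q)=\sum_{L=1}^{\bar L}\|m_{Q_L*N_\sigma}-\hat m_L\|_{\mathcal H_1}^2. \tag{5}$$

Let $\hat P$ minimize this convex criterion to within $1/n$. The estimator uses neither $\mathcal Y$ nor the constants in (2).

**Theorem 3.** *Let $\mathcal Y$ be exponentially expansive. For all $\ell\ge0$, $\sigma\ge0$ and $n\ge\max(2,e^\ell)$,*

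$$\sup_{y\in\mathcal Y}\mathbb E\,W_{[\ell]}(\hat P,P^n)\le C\,n^{-c_1/\log(2+\sigma)}. \tag{6}$$

*Here $c_1>0$ depends only on $p,r,C_0,\lambda$, and $C$ depends only on these and $\ell$.*

If $P^n$ approaches an invariant distribution at a polynomial rate, then so does $\hat P$. This is consistent with Lalley's impossibility theorem, because $\hat P$ does not say which state occurred at which time.

The joint distribution of consecutive states also determines the dynamics.

**Corollary 3.** *In Theorem 3, suppose $y_{t+1}=T(y_t)$, where $T$ is $\Lambda$-Lipschitz for the maximum norm and $\Lambda$ is known. Let $\hat T$ minimize $\int\|z_1-S(z_0)\|_\infty\,d\hat P(z)$ over $\Lambda$-Lipschitz self-maps $S$ of $[-1,1]^p$. Then, for $n\ge3$,*

$$\mathbb E\,\frac1n\sum_{i=1}^n\|\hat T(y_i)-T(y_i)\|_\infty\le C(1+\Lambda)\,n^{-c_1/\log(2+\sigma)}.$$

For the lower bounds we use forward windows. Let $\mathcal Y_*$ consist of the sequences

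$$y_t=\frac23\sum_{j\ge0}3^{-j}s_{t+j},\qquad s_t\in\{-1,1\}.$$

These are the orbits of $u\mapsto3u-2\operatorname{sign}u$ on a Cantor set. They satisfy (2) with $r=1/2$, $C_0=1$ and $\lambda=1/3$.

**Theorem 4.** *There are absolute constants $c_2,n_0>0$ such that, for $\sigma\ge2$ and $n\ge n_0$, every estimator $\tilde P$ satisfies the following.*

*(a) $\displaystyle\sup_{y\in\mathcal Y_*}\mathbb E\,W_{[0]}(\tilde P,P^n)\ge c_2\,n^{-2/\log\sigma}$.*

*(b) $\displaystyle\sup_y\mathbb E\,W_{[0]}(\tilde P,P^n)\ge c_2(\log n)^{-2}$, where $y$ ranges over all orbits of all 4-Lipschitz self-maps of $[0,1]$.*

By (6) and part (a), the minimax exponent for $\mathcal Y_*$ has order $1/\log\sigma$. By part (b), no polynomial rate holds without a restriction on the dynamics beyond Lipschitz continuity.

## 5 Proofs

### 5.1 Proof of Theorem 1

The proof has three steps.

1. The embedding resolves all $D$ coordinates at once, to a fixed accuracy, at cost $e^{O(D)}$ (Lemmas 1 and 2).
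2. Expansiveness lets us halve the approximation error by adding a fixed number of observations (Lemma 3).
3. A nonnegative test function forces $\hat P$ to concentrate near $\mathcal Y$ (Lemma 4).

Several ideas have precedents. Smoothing by the square of a band-limited function is classical in multivariate Jackson theorems (Newman and Shapiro, 1964; Yudin, 1976). Controlling all coordinates without a union bound parallels the robust polynomials of Buhrman et al. (2007). Step 2 combines residual correction (Floater and Iske, 1996) with approximation on growing windows (Bowen, 1975). Nonnegative certificates are standard for sparse positive measures (de Castro and Gamboa, 2012).

For $R\ge1$, call $F:\mathbb R^D\to\mathbb R$ *$R$-band-limited* if $F(z)=\int e^{i\langle\xi,z\rangle}d\nu(\xi)$ for a complex measure $\nu$ on $\{|\xi|\le R\sqrt D\}$ with $\|\nu\|_{TV}\le R^D$. The property persists when $F$ is regarded as a function of more variables. Bounded multiples, sums of $O(D)$ such functions, and products of two are $R'$-band-limited, with $R'$ independent of $D$. Lipschitz constants below refer to the maximum norm.

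**Lemma 1.** *For each $\eta\in(0,1)$ there is $R$, independent of $D$, with the following property. Let $B\le1$, and let $G:\mathbb R^D\to[-B,B]$ be $\Lambda$-Lipschitz and equal to a constant $c$ outside $[-2,2]^D$. Then there is an $R$-band-limited, $\Lambda$-Lipschitz function $F:\mathbb R^D\to[-B,B]$ with $\|F-G\|_\infty\le\eta(\Lambda+2B)$.*

*Proof.* Put

$$\psi(u)=\prod_{j=1}^D\eta^{-1/2}\cos\Big(\frac{\pi u_j}{2\eta}\Big)\mathbf 1\{|u_j|\le\eta\}.$$

Then $\|\psi\|_2=1$ and $\|\nabla\psi\|_2^2=D\pi^2/(4\eta^2)$. Let $R_0=\pi\eta^{-3/2}$, and obtain $\psi_0$ by restricting the Fourier transform of $\psi$ to $|\xi|\le R_0\sqrt D/2$. The function $\psi_0$ is real, and Plancherel's theorem gives $\|\psi_0\|_2^2\ge1-\eta$.

Since $\langle\psi,\psi_0\rangle=\|\psi_0\|_2^2$, the Cauchy–Schwarz inequality gives

$$\int_{[-\eta,\eta]^D}\psi_0^2\ge\|\psi_0\|_2^4.$$

Hence the probability density $\rho=\psi_0^2/\|\psi_0\|_2^2$ has mass at least $1-\eta$ on $[-\eta,\eta]^D$. Its Fourier transform vanishes outside $|\xi|\le R_0\sqrt D$.

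Take $F=G*\rho$. The bounds on its range, its Lipschitz constant and $F-G$ follow. The Fourier transform of $F-c=(G-c)*\rho$ is bounded by $2\cdot4^D$. It is supported in a ball of volume at most $(2\pi eR_0^2)^{D/2}$. Fourier inversion shows that $F$ is $R$-band-limited for some $R=R(\eta)$. □

**Lemma 2.** *For each $R\ge1$ there is $C_R$ such that, for all $D$ and $\gamma$, every $R$-band-limited $F$ and every finite signed measure $\mu$ on $[-1,1]^D$ satisfy*

$$\Big|\int F\,d\mu\Big|\le e^{C_R(1+|\log\gamma|)D}\|m_\mu\|_{\mathcal H_\gamma}+e^{-D}\|\mu\|_{TV}. \tag{7}$$

*Proof.* For $\gamma<1$, Eq. (1) shows that the norm of the embedding at bandwidth 1 is at most $\gamma^{-D/2}$ times its norm at bandwidth $\gamma$. We may therefore assume $\gamma\ge1$.

Expanding $e^{2\langle z,z'\rangle/\gamma^2}$ in the kernel gives

$$\|m_\mu\|_{\mathcal H_\gamma}^2=\sum_\beta\frac{(2/\gamma^2)^{|\beta|}}{\beta!}\Big(\int z^\beta e^{-|z|^2/\gamma^2}d\mu\Big)^2,$$

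where $\beta$ ranges over multi-indices and $|\beta|$ is the degree. By the Cauchy–Schwarz inequality, every polynomial $q=\sum_\beta q_\beta z^\beta$ satisfies

$$\Big|\int q(z)e^{-|z|^2/\gamma^2}d\mu\Big|^2\le\|m_\mu\|_{\mathcal H_\gamma}^2\sum_\beta|q_\beta|^2\beta!\,\gamma^{2|\beta|}. \tag{8}$$

Fix $|\xi|\le R\sqrt D$. Let $E(z)=\exp(\gamma^{-2}\sum_lz_l^2+i\sum_l\xi_lz_l)$, and let $E_j$ be its homogeneous Taylor polynomial of degree $j$. On the complex ball $|z|\le2\sqrt D$ we have $|E|\le M:=e^{(4+2R)D}$. Cauchy's estimate yields

$$|E_j(z)|\le M\Big(\frac{|z|}{2\sqrt D}\Big)^j,\qquad z\in\mathbb C^D.$$

Take $q=\sum_{j\le J}E_j$ with $J=J_0D$. For a large enough integer $J_0=J_0(R)$, we have on the real cube

$$\big|e^{i\langle\xi,z\rangle}-q(z)e^{-|z|^2/\gamma^2}\big|\le M2^{-J}\le(eR)^{-D}.$$

Let $Z$ be a standard complex Gaussian vector. Its monomials are orthogonal, with $\mathbb E|Z^\beta|^2=\beta!$, and $\mathbb E|Z|^{2j}\le(D+j)^j$. For $j\le J$ this gives

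$$\sum_{|\beta|=j}|q_\beta|^2\beta!=\mathbb E|E_j(Z)|^2\le M^2(1+J_0)^j.$$

The sum in (8) is thus at most $(J+1)M^2((1+J_0)\gamma^2)^J$. Integrating over $\xi$ against a measure of total variation at most $R^D$ proves (7). □

We now fix

$$\omega=48/r,\qquad\Lambda_0=8\omega,\qquad\tau=\frac1{4(\Lambda_0+2/r)},$$

and an integer $K$ with $C_0\lambda^K\le\tau/4$. Write $d_i(z,y)=\|z-y\|_{[iK]}$. A function has *level $i$* if it depends only on the window $I_{iK}$. By (2), for $y,y'\in\mathcal Y$ and $j\ge1$,

$$d_{i+j}(y,y')\le r\quad\Longrightarrow\quad d_i(y,y')\le\tau4^{-j}. \tag{9}$$

In the rest of this subsection, "band-limited" means $R$-band-limited with $R$ depending only on $p,r,C_0,\lambda$. Constants $C$ have the same dependence.

**Lemma 3.** *Let $f$ have level $i$. Suppose that on $\mathcal Y$ it is bounded by 1 and $\Lambda_0$-Lipschitz for $d_i$. Then there are band-limited functions $F_j$ of level $i+j$, $j\ge1$, such that on the whole space*

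$$|F_j|\le2^{1-j},\qquad\operatorname{Lip}(F_j)\le\frac4r2^{-j},$$

*and $|f-\sum_{j=1}^mF_j|\le2^{-m}$ on $\mathcal Y$ for every $m\ge0$.*

*Proof.* Suppose $F_1,\dots,F_{j-1}$ have been constructed. Put $g=f-\sum_{l<j}F_l$ and $B=2^{1-j}$, so that $|g|\le B$ on $\mathcal Y$. If $y,y'\in\mathcal Y$ and $d_{i+j}(y,y')\le r$, then (9) gives

$$|g(y)-g(y')|\le\Lambda_0\tau4^{-j}+\sum_{l<j}\frac4r2^{-l}\tau4^{-(j-l)}\le\tau B\Big(\Lambda_0+\frac2r\Big)=\frac B4. \tag{10}$$

Define a function of level $i+j$ by

$$G(z)=\min\Big\{B,\ \inf_{y'\in\mathcal Y}\Big(g(y')+\frac{2B}r\,d_{i+j}(z,y')\Big)\Big\}.$$

It takes values in $[-B,B]$ and is $(2B/r)$-Lipschitz. It equals $B$ outside the cube of radius 2.

For $z\in\mathcal Y$, a point $y'$ farther than $r$ contributes at least $B$ to the infimum. By (10), any other point contributes at least $g(z)-B/4$. Thus $g-B/4\le G\le g$ on $\mathcal Y$.

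Apply Lemma 1 with $\eta=r/16$, and call the result $F_j$. Then $|F_j-G|\le B/4$, so $|g-F_j|\le B/2=2^{-j}$ on $\mathcal Y$. The same $R$ serves at every step. □

The Lipschitz constants of the $F_j$ can be much smaller than that of $f$. The next proof uses this to detect displacement from $\mathcal Y$.

**Lemma 4.** *For each $m\ge1$ there is a nonnegative band-limited function $S$ of level $5m$ such that, with $D=D_{5mK}$, every $z\in\mathcal C_{5mK}$ satisfies*

$$d_{2m}(z,\mathcal Y)-2(2/3)^m\le\sqrt{S(z)}\le C\sqrt D\,\big(2^{-m}+d_{5m}(z,\mathcal Y)\big). \tag{11}$$

*Proof.* We first construct a function that detects large displacements. Apply Lemma 1 to $G=\min\{1,\omega\,d_{4m}(\cdot,\mathcal Y)\}$ with $\eta=1/(8\omega+16)$. This gives a band-limited, $\omega$-Lipschitz function $G_0$ of level $4m$ with $|G_0-G|\le1/8$.

Lemma 3 applies to $8G_0$. Subtract its first $m$ approximating terms from $8G_0$, and call the difference $H_0$. Those terms have sum bounded by 2, so

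$$H_0(z)\ge5\quad\text{whenever }d_{4m}(z,\mathcal Y)\ge1/\omega. \tag{12}$$

For small displacements, let $z_\kappa$ be a scalar coordinate whose least level $i(\kappa)$ is at most $3m$. For $\varphi\in\{\cos,\sin\}$, apply Lemma 3 to $\varphi(\omega z_\kappa)$ at level $i(\kappa)$. Subtract the first $m$ terms, and call the difference $H_{\kappa,\varphi}$. Put

$$S=H_0^2+\sum_{\kappa,\varphi}H_{\kappa,\varphi}^2.$$

There are at most $2D+1$ functions $H$. Each is band-limited, has level $5m$, is $C$-Lipschitz, and is bounded by $2^{-m}$ on $\mathcal Y$. Hence $S$ is band-limited and satisfies the upper bound in (11).

If $d_{4m}(z,\mathcal Y)\ge1/\omega$, the lower bound follows from (12), because distances in the cube are at most 2. Otherwise, choose $y\in\mathcal Y$ with $d_{4m}(z,y)<1/\omega$. Put $u_i=d_i(z,y)$ and $E=\sqrt{S(z)}+2^{-m}$.

Let $i(\kappa)\le i\le3m$. Since $\omega|z_\kappa-y_\kappa|\le1$, one of the two choices of $\varphi$ satisfies

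$$\frac\omega3|z_\kappa-y_\kappa|\le|\varphi(\omega z_\kappa)-\varphi(\omega y_\kappa)|\le E+\frac4r\sum_{j=1}^m2^{-j}u_{i+j}.$$

Maximizing over $\kappa$ and using $\omega=48/r$ gives

$$u_i\le\frac E2+\frac14\sum_{j=1}^m2^{-j}u_{i+j},\qquad i\le3m. \tag{13}$$

We claim that $u_i\le E+(2/3)^{3m-i}$ for all $i\le4m$. This holds for $i\ge3m$, since $u_i\le1$. For smaller $i$, downward induction and (13) give

$$u_i\le\frac34E+\frac14(2/3)^{3m-i}\sum_{j\ge1}(3/4)^j\le E+(2/3)^{3m-i}.$$

Taking $i=2m$ proves the lower bound. □

*Proof of Theorem 1.* For $L<30K$, both assertions hold after enlarging $C$. Otherwise, put $m=\lfloor L/(5K)\rfloor$, so that $\ell\le mK$ and $5mK\le L$. Write $D=D_L$, and note that $L\le D\le3pL$. Let $\mu=\hat P-P$.

Take a test function $f$ in the definition of $W_{[\ell]}$. Apply Lemma 3 at level $m$, and put $F=\sum_{j\le m}F_j$. On the cube,

$$|f(z)-F(z)|\le2^{-m}+(1+4/r)\,d_{2m}(z,\mathcal Y). \tag{14}$$

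Let $\Delta$ be the right side of (7), with $R$ large enough for both $F$ and $S$. In case (b), the distance in (14) vanishes on the support of $\mu$. Therefore

$$\Big|\int f\,d\mu\Big|\le\Delta+2^{-m}\|\mu\|_{TV},$$

which proves (4).

In case (a), Eq. (14) gives

$$\Big|\int f\,d\mu\Big|\le\Delta+2^{1-m}+C\delta_L(P)+C\int d_{2m}(z,\mathcal Y)\,d\hat P(z).$$

Lemma 2 gives $\int S\,d\hat P\le\int S\,dP+\Delta$. By Jensen's inequality and both sides of (11),

$$\int d_{2m}(z,\mathcal Y)\,d\hat P(z)\le2(2/3)^m+C\sqrt D\,\big(2^{-m}+\delta_L(P)\big)+\sqrt\Delta.$$

Finally, $\sqrt\Delta\le e^{D/2}\Delta+e^{-D/2}$ and $\|\mu\|_{TV}\le2$. Collecting terms proves (3). □

### 5.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Kernel means of probability distributions on the cube form a compact convex set containing $m_{P_{L_n}}$. Projection onto this set does not increase the distance to $m_{P_{L_n}}$. Assertion (i) follows from (3).

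Choose $\ell$ so that $U$ depends only on $I_\ell$. For $h\le1$, the indicator of a rectangle lies between two $(1/h)$-Lipschitz functions that agree except within distance $h$ of its boundary. The error in (ii) is therefore at most $W_{[\ell]}/h+O(h)$. Take $h=n^{-\theta b/2}$.

For (iii), the supremum and the Lipschitz constant of $J_h$ are $O(h^{-d-1})$, while $\|p_U*J_h-p_U\|_\infty=O(h)$. The error is thus $O(h^{-d-1}W_{[\ell]}+h)$. Take $h=h_n$. □

*Proof of Corollary 2.* Put $v=n^{1/2-c}$ and $\varrho=n^{-b}/v$. The Cauchy–Schwarz inequality gives $\mathbb E\|\hat P-P\|_{TV}=O(v)$. By (4), $\mathbb E\,W_{[\ell]}=O(v\varrho^\theta)$.

The function $f_h=f*J_h$ is bounded and $O(1/h)$-Lipschitz, and $\|f-f_h\|_{L_2}=O(h^\alpha)$. As in Kanagawa and Fukumizu (2014),

$$\mathbb E\Big|\sum_iw_i(f-f_h)(U(X_i))\Big|\le\Big(n\,\mathbb E\sum_iw_i^2\Big)^{1/2}\|(f-f_h)\circ U\|_{L_2(Q)}=O(vh^\alpha).$$

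The corresponding error under $P$ is $O(h^\alpha)$. The total error is $O(vh^\alpha+v\varrho^\theta/h)$. Choosing $h=\varrho^{\theta/(1+\alpha)}$ gives $O(v\varrho^{\theta'})$, as asserted. □

### 5.3 Proof of Theorem 2

*Proof.* The positive assertions follow from Section 2.2 and Theorem 1.

Cao (2003) proved that a $C^1$ local diffeomorphism of a compact manifold is expanding if all Lyapunov exponents of all its invariant probability measures are positive. We may therefore assume that some ergodic measure has an exponent $\chi$, with $\chi\le0$ in case (a) and $\chi=0$ in case (b). We construct a curve of slowly separating orbits by the Lyapunov–Perron method, and then match moments on it.

*A curve of nearby orbits.* Apply Oseledets' theorem (Viana, 2014, Chapter 4), passing to the natural extension in case (a). It provides an orbit $(x_t)$ and an invariant splitting of the tangent spaces. On each summand, vectors grow at the corresponding exponent $\chi_i$, uniformly over directions. The projections $\Pi_t^i$ onto the summands have subexponential norms. Writing $\mathbf A_{t'\to t}$ for the derivative from time $t'$ to time $t$, we have

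$$\|\mathbf A_{t'\to t}\Pi^i_{t'}\|\le e^{\chi_i(t-t')+o(L)},\qquad t,t'\in I_L. \tag{15}$$

In exponential charts along the orbit, $T$ takes the form

$$u_{t+1}=\mathbf A_{t\to t+1}u_t+\mathcal R_t(u_t),\qquad\mathcal R_t(0)=0,\quad\|D\mathcal R_t(u)\|\le C|u|.$$

Let $\Pi^-$ and $\Pi^+$ project onto the nonpositive and the positive exponents. Define

$$(\mathcal Gb)_t=\sum_{j<t}\mathbf A_{j+1\to t}\Pi^-_{j+1}b_j-\sum_{j\ge t}\mathbf A_{j+1\to t}\Pi^+_{j+1}b_j,$$

where the sums run over $j$ with $j,j+1\in I_L$. Then $(\mathcal Gb)_{t+1}-\mathbf A_{t\to t+1}(\mathcal Gb)_t=b_t$.

Fix $\zeta>0$ and put $N=e^{\zeta L}$. Take a unit vector $v_0$ with exponent $\chi$, and set $v_t=\mathbf A_{0\to t}v_0$. For large $L$, Eq. (15) gives $\|\mathcal G\|\le N$ and $\|v\|\le N$ in the supremum norm on $I_L$.

For $0\le s\le N^{-4}$, the map $u\mapsto sv+\mathcal G\mathcal R(u)$ preserves the ball $\|u\|\le2N^{-3}$ and has Lipschitz constant $O(N^{-2})$ there. Its fixed point $u(s)$ describes an orbit segment of $T$. Moreover $\|u(s)-u(s')\|\le2N|s-s'|$, and hence

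$$|u_0(s)-u_0(s')-(s-s')v_0|\le CN^{-1}|s-s'|.$$

By the delay embedding, the resulting sequences $y(s)\in\mathcal Y$ satisfy

$$\|y(s)-y(s')\|_{[L]}\le CN^{-3},\qquad\|y(s)-y(s')\|_{[\ell_0]}\ge C^{-1}|s-s'|. \tag{16}$$

*Matching moments.* Fix an integer $q\ge1$. The polynomials of degree less than $q$ on $\mathbb R^{D_L}$ form a space of dimension $n_q\le(D_L+1)^q$. Take $n_q+1$ equally spaced values of $s$ spanning $[0,N^{-4}]$. Some nonzero signed measure on the corresponding $y(s)$ annihilates all these polynomials. After normalization it equals $P-Q$, for probability distributions with disjoint supports. By (16), for large $L$,

$$W_{[\ell_0]}(P,Q)\ge C^{-1}N^{-4}/n_q\ge e^{-5\zeta L}.$$

For $j<q$, every monomial of $|z-z'|^{2j}$ has degree less than $q$ in $z$ or in $z'$. The first $q$ Taylor terms of the kernel thus contribute nothing to (1). Bounding the remainder by (16) gives, for all $L'\le L$ and large $L$,

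$$\mathrm{MMD}_{L'}(P,Q)^2\le4\big(CD_LN^{-6}/\gamma^2\big)^q\le e^{-2q\zeta L}.$$

Suppose polynomial recovery held for $\ell_0$, with constants $C_*$ and $\vartheta$. Choose $\zeta<\vartheta/(5C_*)$, then $q\ge1/(\zeta C_*)$, and take $L=\lceil C_*\log(1/\varepsilon)\rceil$. Every permitted window has RKHS error at most $\varepsilon$. However, $e^{-5\zeta L}>C_*\varepsilon^\vartheta$ for small $\varepsilon$, a contradiction. □

### 5.4 Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* We have $\mathbb E\,\hat m_L=m_{P^n_L*N_\sigma}$. Feature vectors have norm one, and noisy windows more than $2L$ steps apart are independent. Hence

$$\mathbb E\|\hat m_L-\mathbb E\,\hat m_L\|_{\mathcal H_1}^2\le\frac{4L+1}n,\qquad\mathbb E\,\mathcal E(P^n)\le\frac{C\bar L^2}n.$$

Let $\mu=\hat P_L-P^n_L$, where $1\le L\le\bar L$. The definition of $\hat P$ gives

$$\|m_{\mu*N_\sigma}\|_{\mathcal H_1}^2\le2\mathcal E(\hat P)+2\mathcal E(P^n)\le4\mathcal E(P^n)+2/n.$$

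Thus $\mathbb E\|m_{\mu*N_\sigma}\|_{\mathcal H_1}\le Cn^{-1/3}$. Put $\tilde\gamma=(1+4\sigma^2)^{1/2}$. By (1),

$$\Big\|\int k_{\tilde\gamma}(\cdot,z)\,d\mu(z)\Big\|_{\mathcal H_{\tilde\gamma}}=\tilde\gamma^{D_L/2}\|m_{\mu*N_\sigma}\|_{\mathcal H_1}.$$

Apply Theorem 1(a) at bandwidth $\tilde\gamma$, noting that $\delta_L(P^n)=0$. For $\max(1,6\ell)\le L\le\bar L$ we obtain

$$\mathbb E\,W_{[\ell]}(\hat P,P^n)\le C\big((2+\sigma)^{A_1L}n^{-1/3}+e^{-aL}\big),$$

where $A_1\ge1$ depends only on $p,r,C_0,\lambda$.

Choose $L=\lfloor\log n/(6A_1\log(2+\sigma))\rfloor$, which is at most $\bar L$. If $L\ge\max(1,6\ell)$, this proves (6). Otherwise $\log n/\log(2+\sigma)$ is bounded, and (6) follows from $W_{[\ell]}\le2$. □

*Proof of Corollary 3.* Extend $T$ coordinatewise to a $\Lambda$-Lipschitz self-map of the cube. Each loss $\|z_1-S(z_0)\|_\infty$ is $(1+\Lambda)$-Lipschitz in $z$. Its integrals under $\hat P$ and $P^n$ therefore differ by at most $(1+\Lambda)W_{[1]}(\hat P,P^n)$. Under $P^n$ the loss of $T$ is zero, so the loss of $\hat T$ is at most twice this amount. Apply Theorem 3. □

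### 5.5 Proof of Theorem 4

*Proof.* Both parts use the familiar difficulty of detecting a parity in noise. Put $m=\lceil\log(2n)/\log\sigma\rceil$, and divide the positive integers into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $m$.

Under the prior $\Pi_0$, the signs $s_t$ are independent and uniform. Under $\Pi_1$, they are conditioned to have product 1 on each of the first $N$ blocks. The number $N\le n$ is chosen below.

*The priors are hard to distinguish.* Suppose first that we observe $V_t=s_t+\sigma Z'_t$ for all $t\ge1$, with independent standard Gaussian $Z'_t$. The likelihood ratio is

$$\prod_{j\le N}\Big(1+\prod_{t\in\mathcal B_j}\tanh(V_t/\sigma^2)\Big).$$

Its second moment under $\Pi_0$ is $(1+\beta^m)^N$, where

$$\beta=\mathbb E\tanh^2(V_1/\sigma^2)\le(1+\sigma^2)/\sigma^4\le1/\sigma.$$

The $\chi^2$ divergence is at most $e^{1/2}-1<1$. The probabilities of any event therefore differ by at most $1/2$.

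In both constructions below, the signal at the observed times has the form $y^0+\mathbf Ms$. Here $y^0$ is fixed, and $\mathbf M$ has absolute row and column sums at most one, so its operator norm is at most one. The data can be simulated from $V$ as

$$y^0+\mathbf MV+\sigma(I-\mathbf M\mathbf M^\top)^{1/2}Z'',$$

with an independent standard Gaussian vector $Z''$. The same bound thus holds for the data.

Now suppose $f$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $|f|\le1$. Suppose $\bar f=n^{-1}\sum_{i=1}^nf(y_i)$ satisfies

$$\mathbb E_{\Pi_0}\bar f^2\le1/n,\qquad\mathbb E_{\Pi_1}(\bar f-N/n)^2\le1/n. \tag{17}$$

Every statistic $\hat f$ has $\mathbb E_{\Pi_0}|\hat f|+\mathbb E_{\Pi_1}|\hat f-N/n|\ge N/(2n)$. Taking $\hat f=\int f\,d\tilde P_0$ gives

$$\sup_y\mathbb E\,W_{[0]}(\tilde P,P^n)\ge\frac1\Lambda\Big(\frac N{4n}-\frac1{\sqrt n}\Big). \tag{18}$$

*Part (a).* The formula defining $\mathcal Y_*$ has the required linear form. Take $N=\lfloor n/m\rfloor$, and define $f(y_0)=s_0\cdots s_{m-1}$ on the Cantor set. Points with different first $m$ signs are at least $2\cdot3^{-m}$ apart. Hence $f$ extends to $[-1,1]$ with $|f|\le1$ and $\Lambda=3^m$.

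Under $\Pi_0$, the products $f(y_i)$ are orthonormal. Under $\Pi_1$, the $N$ products that start a conditioned block equal 1. The others remain orthonormal: the symmetric difference of two of their index intervals does not begin at the start of a conditioned block, so it is not a union of such blocks. This proves (17).

For $n\ge n_0$, the right side of (18) is at least

$$\frac{3^{-m}}{10m}\ge\frac{6^{-m}}{10}\ge\frac{n^{-2/\log\sigma}}{360}.$$

*Part (b).* Put $q=\lceil2\log_2n\rceil+1$ and $N=\lfloor n/q\rfloor$. Take $n_0$ so large that $16m\le n$. For $1\le j\le n$ and $0\le i<q$, define

$$u_j=\frac{13}{16}+\frac1{16m}\sum_{t\in\mathcal B_j}s_t+\frac j{n^2},\qquad y_{jq-i}=2^{-i}u_j.$$

These times include all observed times, and the signal has the required affine form. The $u_j$ lie in $[3/4,1]$ and are at least $n^{-2}$ apart.

Set $T(u)=2u$ on $[0,1/2]$, $T(u_j)=2^{1-q}u_{j+1}$ for $j<n$, and $T(u_n)=0$. Since $2^{1-q}\le n^{-2}$, this map is 4-Lipschitz. It extends to a 4-Lipschitz self-map of $[0,1]$, and $y$ is its orbit from $y_0=2^{-q}u_1$.

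Let $f=0$ on $[-1,1/2]$. For $0\le l\le m$, let $f=(-1)^{m-l}$ on the interval of length $1/(16m)$ starting at $3/4+l/(8m)$. This function extends with $|f|\le1$ and $\Lambda=32m$, and

$$\bar f=\frac1n\sum_{j\le N}\prod_{t\in\mathcal B_j}s_t.$$

Hence (17) holds. Since $m$ and $q$ are $O(\log n)$, Eq. (18) gives the asserted bound. □

## 6 Conclusions

For exponentially expansive sequences, a Gaussian kernel of fixed bandwidth on logarithmic windows allows polynomial recovery of distributions. The decoder need not know the dynamics, and the conclusion survives Gaussian observation noise of any known level. Among smooth local diffeomorphisms observed through a delay embedding, recovery from forward windows characterizes expansion.

We have not optimized the dependence of the exponents on the dynamics or studied the cost of computing the decoders. Our positive results also leave open nonuniformly hyperbolic systems such as Hénon attractors, where (2) can fail near tangencies.
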